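# PIVOT BOUNDS FOR LINEAR FRACTIONAL AND PSEUDOLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

*Swarup showed that a ratio of linear functions attains its maximum over a bounded set $AX=b$, $X\ge0$ at a basic feasible solution, and gave a finite simplex method for reaching it. We bound the length of that method in terms of the constraints alone, for ratios and for all pseudolinear objectives. Let $A$ be $m\times n$, and let $\rho$ be the largest sum of components of a basic feasible solution divided by the least positive component of any such solution. The method makes at most $9n\rho\ln2\rho$ nondegenerate pivots for a ratio with positive denominator, and at most $9n^2\rho\ln2\rho$ for any pseudolinear function. The second bound is best possible up to a constant multiple of $\ln2\rho$. A variant that solves one linear program at each vertex needs at most $m$ times these numbers of pivots, degenerate ones included.*

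THE SIMPLEX method remains valid when a linear objective is replaced by a ratio of linear functions, such as revenue per unit of resources. It also remains valid for other indices with flat level sets, such as the internal rate of return of a plan. We ask how many pivots it then needs. The problem is to

$$\text{maximize } \varphi(X)\quad\text{subject to}\quad AX=b,\ X\ge0, \tag{1}$$

where

(i) $A$ is a real $m\times n$ matrix of rank $m$;

(ii) the feasible set $S$ is bounded and has more than one point;

(iii) $\varphi$ is *pseudolinear* on $S$: it is differentiable, and for all $X,Y\in S$ the difference $\varphi(Y)-\varphi(X)$ has the same sign (positive, zero or negative) as

$$\ell_X(Y)=\nabla\varphi(X)'(Y-X).$$

For this class see CHEW AND CHOO [1] and RAPCSÁK [2]. Its principal member is $R=f/g$, where $f(X)=c'X+\alpha$ and $g(X)=d'X+\beta>0$ on $S$. For this function $\ell_X(Y)=[f(Y)-R(X)g(Y)]/g(X)$.

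Among all basic feasible solutions, let $\delta$ and $\gamma$ be the least and greatest positive components, and let $\Gamma$ be the greatest sum of components. Put

$$\rho=\Gamma/\delta,\qquad\text{so that}\qquad 1\le\rho\le m\gamma/\delta .$$

SWARUP [3] proved that $R$ is maximized at a basic feasible solution, assuming that any $m$ columns of $A$ are independent. He also showed that his simplex method is finite in the absence of degeneracy. MARTOS [4, 5] gave a similar method and studied the wider class of objectives to which such methods apply.

For a *linear* objective, KITAHARA AND MIZUNO [6], extending work of YE [7], proved that the largest coefficient rule generates at most $n\lceil m(\gamma/\delta)\log(m\gamma/\delta)\rceil$ different basic feasible solutions. Their theorem can be applied to a ratio through the transformation of CHARNES AND COOPER [8]. The transformed problem, however, has $1/g(X)$ as a variable, so the resulting bound grows with $\max g/\min g$ and depends on the objective. KABADI AND PUNNEN [9] obtained a strongly polynomial simplex method for ratios in the special case of the assignment problem. The bounds for Newton's method in references 10 and 11 count linear subproblems rather than pivots. We know of no earlier polynomial bound in $n$ and $\rho$ for general ratios or for pseudolinear functions.

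We treat all these objectives together by means of the following notion. Say that $\varphi$ has *order $k$* if there are affine functions $g_1,\dots,g_k$, nonnegative on $S$, with this property: whenever $X,X'$ are basic feasible solutions with $\varphi(X)<\varphi(X')$, there is $\mu>0$ such that $\ell_X-\mu\ell_{X'}$ agrees on $S$ with a nonnegative combination of the $g_i$.

- A ratio has order 1, with $g_1=g$ and $\mu=g(X')/g(X)$.
- The internal rate of return is the root $z>-1$ of $\sum_{i=1}^k g_i(X)(1+z)^{-i}=f(X)$, where $f>0$, $g_i\ge0$ and $\sum g_i>0$ on $S$. It has order $k$.
- Every pseudolinear function has order $n$, by Lemma 1 below.

We show that Swarup's method makes at most $9kn\rho\ln2\rho$ nondegenerate pivots. For ratios this is the order of the Kitahara–Mizuno bound for linear objectives. For general pseudolinear functions there is a further factor $n$, which we prove to be necessary apart from the logarithm. The bounds are polynomial only when $\rho$ is. They do not make the method polynomial for arbitrary data.

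EVERYTHING will be deduced from a theorem that involves no pivot rule. Write $h(X)=\max_{Y\in S}\ell_X(Y)$. If $\varphi(X')>\varphi(X)$, call $\ell_X(X')/h(X)$ the *relative gain* of the move from $X$ to $X'$. It lies in $(0,1]$.

**THEOREM 1.** *Assume* (i)–(iii), *and let $\varphi$ have order $k$. The maximum of $\varphi$ is attained at a basic feasible solution. Moreover, any basic feasible solutions $X_0,\dots,X_T$, adjacent or not, with $\varphi(X_0)<\dots<\varphi(X_T)$ satisfy*

$$\sum_{t=0}^{T-1}\frac{\ell_{X_t}(X_{t+1})}{h(X_t)}\le 9kn\ln2\rho. \tag{2}$$

The proof needs one lemma.

**LEMMA 1.** (a) *An affine function that is nonnegative on $S$ agrees on $S$ with $p'Y$ for some $p\ge0$.* (b) *Every pseudolinear function on $S$ has order $n$.*

*Proof.* (a) By linear programming duality, the function agrees on $S$ with its minimum value plus $p'Y$, where $p\ge0$. It remains to represent a positive constant. Since $S$ is bounded, $AY=0$ has no nonzero solution $Y\ge0$. By Gordan's theorem there is $y$ with $A'y>0$. On $S$ the function $(A'y)'Y$ equals the constant $y'b$, which is positive because $S$ contains a nonzero point.

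(b) Let $\varphi(X)<\varphi(X')$. If $Y\in S$ and $\ell_{X'}(Y)\ge0$, then $\varphi(Y)\ge\varphi(X')>\varphi(X)$, so $\ell_X(Y)>0$. Hence

$$\varepsilon=\min\{\ell_X(Y):Y\in S,\ \ell_{X'}(Y)\ge0\}>0 .$$

Duality gives $\mu\ge0$ with $\ell_X-\mu\ell_{X'}\ge\varepsilon$ on $S$. Since $\ell_X(X)=0$, we have $\mu>0$. By (a), the $n$ coordinate functions can serve as the $g_i$. ∎

*Proof of Theorem 1.* Let $X$ be the best basic feasible solution. Then $\ell_X\le0$ at every vertex of $S$, and hence on all of $S$. By (iii), $X$ is optimal.

We turn to (2). Choose successively positive multiples $\ell_t$ of $\ell_{X_t}$ so that, on $S$,

$$\ell_t-\ell_{t+1}=\sum_{i=1}^k\lambda_{ti}\,g_i,\qquad\lambda_{ti}\ge0. \tag{3}$$

The numbers $h_t=\max_S\ell_t$ are nonincreasing, and $\ell_t(X_v)\ge0$ for $v\ge t$. As $\ell_{t+1}(X_{t+1})=0$, term $t$ of (2) equals

$$\sum_{i=1}^k\lambda_{ti}\,g_i(X_{t+1})/h_t. \tag{4}$$

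Let $J_t$ be the set of variables that are positive in at least one of $X_t,\dots,X_T$. These sets are nonempty and nonincreasing. They therefore divide $0,\dots,T$ into at most $n$ blocks of consecutive indices, with $J_t$ constant on each block. Moves from one block to the next contribute at most $n-1$ to (2).

Fix a block $t_0,\dots,t_1$ with $t_0<t_1$. Every affine $\psi$ that is nonnegative on $S$ satisfies

$$\psi(X_t)\le\rho\max_{v\ge t_1}\psi(X_v)\qquad(t_0\le t\le t_1). \tag{5}$$

To see this, write $\psi(Y)=p'Y$ as in Lemma 1, and call the maximum on the right $M$. Each variable $j$ that is positive in $X_t$ belongs to $J_{t_1}$. It is therefore at least $\delta$ in some $X_v$ with $v\ge t_1$, so $p_j\le M/\delta$. Summing gives $\psi(X_t)\le\Gamma M/\delta$.

Put $H=h_{t_1}$, and apply (5) to $\psi=H-\ell_{t_1}$. This function is at most $H$ at every $X_v$ with $v\ge t_1$. We obtain

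$$-\ell_{t_1}(X_t)\le\rho H\qquad(t_0\le t\le t_1). \tag{6}$$

In particular $H>0$, since $\ell_{t_1}(X_{t_0})<0$.

Now fix $i$. For $t_0\le t<t_1$ write

$$\lambda_t=\lambda_{ti},\qquad \eta_t=g_i(X_{t+1}),\qquad G_t=\max_{v>t}g_i(X_v),\qquad \Lambda_t=\lambda_t+\dots+\lambda_{t_1-1}.$$

Put also $\Lambda_{t_1}=0$ and $G=G_{t_1-1}$. The $G_t$ are nonincreasing, $\eta_t\le G_t$, and $G\le G_t\le\rho G$ by (5). We claim that

$$\sum_{t=t_0}^{t_1-1}\lambda_t\eta_t/h_t\le2+3\ln(1+\rho^3). \tag{7}$$

If $G=0$ the sum vanishes, so suppose $G>0$. We use two inequalities:

$$(\Lambda_t-\Lambda_{v+1})\,G_v\le h_t\qquad(t_0\le t\le v<t_1), \tag{8}$$

$$\eta_t\,\Lambda_{t+1}\le\rho H\qquad(t_0\le t<t_1). \tag{9}$$

For (8), choose $w>v$ with $g_i(X_w)=G_v$. By (3),

$$h_t\ge\ell_t(X_w)\ge\ell_t(X_w)-\ell_{v+1}(X_w)\ge(\Lambda_t-\Lambda_{v+1})G_v .$$

For (9), relation (3) gives $\eta_t\Lambda_{t+1}\le\ell_{t+1}(X_{t+1})-\ell_{t_1}(X_{t+1})$. The first term on the right is zero, and (6) bounds the rest.

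Since $\Lambda_t$ is nonincreasing, the indices in (7) fall into three consecutive groups, any of which may be empty.

*Case I:* $\Lambda_{t+1}G>\rho H$. Taking $v=t_1-1$ in (8) gives $h_t\ge\Lambda_tG$. Together with (9), this yields

$$\frac{\lambda_t\eta_t}{h_t}\le\frac{\rho H}{G}\cdot\frac{\lambda_t}{\Lambda_{t+1}\Lambda_t}=\frac{\rho H}{G}\left(\frac1{\Lambda_{t+1}}-\frac1{\Lambda_t}\right).$$

These bounds telescope to a total less than 1.

*Case II:* $\Lambda_{t+1}G\le\rho H<\Lambda_tG$. There is at most one such $t$. Its term is at most 1, by (8) with $v=t$.

*Case III:* $\Lambda_tG\le\rho H$. Define

$$Q_t=HG+\sum_{v=t}^{t_1-1}\lambda_vG_v^2,\qquad Q_{t_1}=HG .$$

For $v\ge t$, the interval $\Lambda_t-\Lambda_v<x\le\Lambda_t-\Lambda_{v+1}$ has length $\lambda_v$. On it, (8) gives $G_v\le\min(G_t,h_t/x)$. These intervals are disjoint, so

$$\sum_{v=t}^{t_1-1}\lambda_vG_v^2\le\int_0^\infty\min(G_t,h_t/x)^2\,dx=2G_th_t .$$

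Also $HG\le G_th_t$. Hence $Q_t\le3G_th_t$, and

$$\frac{\lambda_t\eta_t}{h_t}\le\frac{\lambda_tG_t^2}{G_th_t}\le3\,\frac{Q_t-Q_{t+1}}{Q_t}\le3\ln\frac{Q_t}{Q_{t+1}} .$$

At the first index of this group, $Q_t\le HG+\Lambda_t\rho^2G^2\le(1+\rho^3)HG$. The group therefore contributes at most $3\ln(1+\rho^3)$. This proves (7).

Add (7) over the $k$ values of $i$ and over the blocks. By (4), the left side of (2) is at most

$$n+kn\,[\,2+3\ln(1+\rho^3)\,]\le kn\,(3+3\ln2+9\ln\rho)\le9kn\ln2\rho .\qquad∎$$

## ALGORITHM

LET $B$ be a feasible basis with solution $X$, and let $q=\nabla\varphi(X)$. For each nonbasic column $a_j$ put

$$u_j=B^{-1}a_j,\qquad\Delta_j=q_j-q_B'u_j .$$

When $\varphi=R$, these are Swarup's numbers $\Delta_j$ divided by $g(X)^2$, so their signs and their order are the same as his. For every $Y=(y_j)\in S$,

$$\ell_X(Y)=\sum_{j\text{ nonbasic}}\Delta_j\,y_j. \tag{10}$$

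If all $\Delta_j\le0$, then $X$ is optimal by (iii). Otherwise the method brings in a column with the largest $\Delta_j$. Some $u_{ij}$ is positive because $S$ is bounded, and the minimum ratio test selects the departing variable. Let $X'$ be the new solution, and let $\theta\ge0$ be the value of the entering variable in it. We call $\theta$ the *step length*.

By (10), $\ell_X(X')=\theta\Delta_j$ and $h(X)\le\Gamma\Delta_j$. If $\theta>0$, then $\varphi(X')>\varphi(X)$ and the relative gain is at least $\theta/\Gamma$. In that case also $\theta\ge\delta$, since $\theta$ is a positive component of a basic feasible solution.

If $\theta=0$, neither $X$ nor $q$ changes. A succession of such pivots is part of a simplex run for the linear objective $q'Y$, so the lexicographic ratio test prevents cycling.

Applying Theorem 1 to the distinct solutions visited, we obtain the main bound.

**THEOREM 2.** *Assume* (i)–(iii), *and let $\varphi$ have order $k$. From any feasible basis, and however ties are broken, the step lengths of the method total at most $9kn\Gamma\ln2\rho$. The number of nondegenerate pivots is therefore at most*

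$$9kn\rho\ln2\rho .$$

*One may take $k=1$ for every ratio with positive denominator, and $k=n$ for every pseudolinear function. With the lexicographic ratio test, the method ends at an optimal basic feasible solution.*

For example, a balanced transportation problem with integer supplies and demands, and total supply $M$, has $\rho\le M$. The $N\times N$ assignment problem has $\rho=N$.

The linear program of a Markov decision problem with $N$ states and discount factor $\sigma<1$ is nondegenerate and has $\rho\le N/(1-\sigma)$ [7]. For fixed $\sigma$, the method thus maximizes any pseudolinear function of the state–action frequencies in polynomially many pivots.

## DEGENERATE PIVOTS

THEOREM 2 does not count pivots with $\theta=0$. These can be controlled by a device of KUKHARENKO AND SANITÀ [12], which we adapt as follows.

On arriving at a solution $X$, find a basic feasible solution $Y$ that maximizes $\ell_X$. If $h(X)=0$, stop, since $X$ is optimal. Otherwise put $D=Y-X$. We maintain these properties:

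(a) $AD=0$, and $D_j\ge0$ whenever $x_j=0$;

(b) $q'D\ge h(X)$;

(c) the nonbasic components of $D$ total at most $\Gamma$.

Among the nonbasic $j$ with $D_j>0$, bring in one with the largest $\Delta_j$. Since $q'D=\sum_{j\text{ nonbasic}}\Delta_jD_j$, such an index exists and has $\Delta_j\ge h(X)/\Gamma$. If the step length is positive, it is at least $\delta$, and the relative gain is at least $1/\rho$.

If the step length is zero, some basic variables have value zero and $u_{ij}>0$. Among these, choose as departing variable one that minimizes $D_i/u_{ij}$, where $D_i$ is its component in $D$. Call the minimum $\omega\ge0$. Let $E$ be the vector with 1 in position $j$, with $-u_j$ in the basic positions, and with zeros elsewhere. Replace $D$ by $D+\omega E$.

The choice of $\omega$ preserves (a), and $q'E=\Delta_j>0$ preserves (b). The departing component of $D$ becomes zero and $j$ becomes basic, while the other nonbasic components are unchanged. Thus (c) is preserved, and the number of positive nonbasic components of $D$ falls by one.

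That number is at most $m$ initially, and by (b) it cannot reach zero. So at most $m$ pivots are made at $X$, and the last has relative gain at least $1/\rho$. Theorem 1 now gives the following.

**THEOREM 3.** *Assume* (i)–(iii), *and let $\varphi$ have order $k$. The modified method, which solves one linear program over $S$ at each vertex visited, reaches an optimal basic feasible solution in at most $9kmn\rho\ln2\rho$ pivots in all. Every entering column has $\Delta_j>0$.*

## A WORST-CASE FAMILY

WE NOW show that the general bound in Theorem 2 is attained, apart from the logarithm.

**THEOREM 4.** *Let $r\ge1$ and $N\ge\max(2,r)$ be integers. There is a nondegenerate problem* (1) *with*

$$m=r+2,\qquad n=2N+2r,\qquad 32\cdot2^r\le\rho\le40\cdot2^r,$$

*and with an infinitely differentiable pseudolinear objective, on which the method of Theorem 2 visits $N^2\,2^r\ge n^2\rho/640$ different basic feasible solutions. Here the initial basis is suitably chosen, and ties are broken by least index.*

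The next lemma allows us to prescribe the gradients along a path. For a move from $X_t$ to $X_{t+1}$, with assigned vectors $q_t$ and $q_{t+1}$, define

$$\text{gain}=q_t'(X_{t+1}-X_t),\qquad\text{cost}=\max_{Y\in S}\,(q_{t+1}-q_t)'(Y-X_{t+1}).$$

**LEMMA 2.** *Let $X_0,\dots,X_T\in S$ and vectors $q_0,\dots,q_T$ be such that every move has cost less than gain. Then there is an infinitely differentiable pseudolinear function whose gradient at each $X_t$ is a positive multiple of $q_t$.*

*Proof.* Put $\ell_t(Y)=q_t'(Y-X_t)$. Then

$$\ell_t(Y)-\ell_{t+1}(Y)=q_t'(X_{t+1}-X_t)-(q_{t+1}-q_t)'(Y-X_{t+1}).$$

By hypothesis, all these differences exceed some $\varepsilon>0$ on a neighborhood of $S$. Let $\chi$ be an infinitely differentiable nondecreasing function, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define

$$F(z,Y)=\ell_0(Y)-\varepsilon z-\sum_{t=0}^{T-1}[\ell_t(Y)-\ell_{t+1}(Y)-\varepsilon]\,\chi(z-t).$$

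This function is affine in $Y$, and $F(t,Y)=\ell_t(Y)$ for $t=0,\dots,T$. On the neighborhood, $\partial F/\partial z\le-\varepsilon$.

Let $\varphi(Y)$ be the unique root $z$ of $F(z,Y)=0$. By the implicit function theorem, $\varphi$ is infinitely differentiable, and $\nabla\varphi(X)'(Y-X)$ is a positive multiple of $F(\varphi(X),Y)$. The latter has the sign of $\varphi(Y)-\varphi(X)$, so $\varphi$ is pseudolinear. Finally $\varphi(X_t)=t$, which gives the assertion about the gradients. ∎

*Proof of Theorem 4.* Take nonnegative variables subject to

$$\xi_1+\dots+\xi_N=32\cdot2^r,\qquad w_1+\dots+w_N=1,$$

$$2(x_1+\dots+x_{i-1})+x_i+\bar x_i=4(2^i-1)\qquad(i=1,\dots,r).$$

The feasible set is the product of two simplices and a multiple of Kitahara and Mizuno's version of the Klee–Minty cube [13]. Order the variables of the cube as $x_1,\bar x_1,x_2,\bar x_2,\dots$.

We first recall how the cube behaves. With $\tau_i=x_1+\dots+x_i$ and $\tau_0=0$,

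$$\tau_i=\tau_{i-1}+x_i=4(2^i-1)-\tau_{i-1}-\bar x_i. \tag{11}$$

Thus $\tau_i$ ranges over $[0,4(2^i-1)]$, and $x_i+\bar x_i\ge4$. Every feasible basis therefore contains exactly one variable of each pair, and is nondegenerate. It follows that $\delta=1$ and $32\cdot2^r\le\Gamma\le40\cdot2^r$.

By (11), all reduced costs of the objectives $\pm\tau_r$ on the cube equal $\pm1$. Suppose the first positive one belongs to pair $i$. When the objective is expanded by (11), $\tau_{i-1}$ has the same sign as the nonbasic variable of that pair, so it too has coefficient $+1$. No earlier reduced cost is positive, so $\tau_{i-1}$ is at its maximum. Then $x_i+\bar x_i=4$, and the step length is 4. Hence the least index rule passes from one extreme of $\tau_r$ to the other in exactly $2^r-1$ pivots, in either direction.

The path in the product starts with $\xi_1$ and $w_1$ basic and with $\tau_r=0$. It consists of rounds $a=1,\dots,N$. During round $a$, the variable $\xi_a$ is basic and the cube is traversed once, upward for odd $a$ and downward for even $a$. At each vertex of the cube, a *sweep* passes through all $N$ vertices of the $w$-simplex. At the start of a sweep, give the basic $w$-variable position 0, and give the others positions $1,\dots,N-1$ in order of index.

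Let $s_a=2^{3-a}$, $v_1=0$ and $v_{a+1}=v_a+s_a/2$. In round $a$, write $s=s_a$. When the sweep is at position $i$, assign the following vector $q$:

- $\xi_j$ has coefficient $v_{\min(j,\,a+1)}$;
- each $x_j$ has coefficient $(-1)^{a+1}s$, and each $\bar x_j$ has coefficient 0;
- the $w$-variable in position $j$ has coefficient $sj/N$ if $j\le i$, and $2s$ if $j>i$.

The positive reduced costs are $s(2-i/N)>s$ for the unvisited $w$-variables, $s$ in the cube, and $s/2$ for $\xi_j$ with $j>a$. So the rule completes the sweep first. It then pivots in the cube if it can, and otherwise brings in $\xi_{a+1}$. This is the path described.

It remains to check the hypothesis of Lemma 2. The cost of a move is the sum of its costs in the three factors.

*Case I: a pivot within a sweep.* The gain is $s(2-i/N)$. Only the coefficient of the entering variable changes, and the cost is $s(2-(i+1)/N)$, which is smaller.

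*Case II: a pivot in the cube.* The gain is $4s$. Only the $w$-coefficients change. That of the basic variable falls by less than $s$, and no other rises by more than $2s$. The cost is less than $3s$.

*Case III: $\xi_{a+1}$ enters.* The gain is $16\cdot2^rs$. The coefficients of $\xi_j$ with $j>a+1$ rise by $s/4$, which costs at most $8\cdot2^rs$. The objective on the cube changes by $\pm\tfrac32s\tau_r$, which costs at most $6\cdot2^rs$. The $w$-coefficients cost less than $3s$. The total is less than the gain, since $r\ge1$.

Lemma 2 supplies the objective. The path has $N\cdot2^r\cdot N$ vertices, all different because the objective increases at each pivot. Since $n\le4N$ and $\rho\le40\cdot2^r$, this number is at least $n^2\rho/640$. ∎

On the same constraints, Theorem 2 allows a ratio only $9n\rho\ln2\rho$ pivots. For fixed $r$ and large $N$, the worst case therefore grows quadratically in $n$ for pseudolinear functions, and at most linearly for ratios. We have not determined whether the factor $\ln2\rho$ is needed.

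## NUMERICAL EXAMPLE

Take $N=2$ and $r=1$ in Theorem 4. The constraints are

$$\xi_1+\xi_2=64,\qquad x+\bar x=4,\qquad w_1+w_2=1 .$$

Table I gives the run. The coefficient of $\bar x$ is zero throughout.

**TABLE I**

| $t$ | Basis | $q_t$ on $(\xi_1,\xi_2;\ x;\ w_1,w_2)$ | Entering | Largest $\Delta_j$ | $\theta$ | Gain | Cost |
|---|---|---|---|---|---|---|---|
| 0 | $\xi_1,\bar x,w_1$ | $(0,2;\ 4;\ 0,8)$ | $w_2$ | 8 | 1 | 8 | 6 |
| 1 | $\xi_1,\bar x,w_2$ | $(0,2;\ 4;\ 0,2)$ | $x$ | 4 | 4 | 16 | 10 |
| 2 | $\xi_1,x,w_2$ | $(0,2;\ 4;\ 8,0)$ | $w_1$ | 8 | 1 | 8 | 6 |
| 3 | $\xi_1,x,w_1$ | $(0,2;\ 4;\ 2,0)$ | $\xi_2$ | 2 | 64 | 128 | 30 |
| 4 | $\xi_2,x,w_1$ | $(0,2;\ -2;\ 0,4)$ | $w_2$ | 4 | 1 | 4 | 3 |
| 5 | $\xi_2,x,w_2$ | $(0,2;\ -2;\ 0,1)$ | $\bar x$ | 2 | 4 | 8 | 5 |
| 6 | $\xi_2,\bar x,w_2$ | $(0,2;\ -2;\ 4,0)$ | $w_1$ | 4 | 1 | 4 | 3 |
| 7 | $\xi_2,\bar x,w_1$ | $(0,2;\ -2;\ 1,0)$ | none | $-1$ | | | |

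Each cost is less than the corresponding gain, so a single pseudolinear function has all these gradient directions. The method visits all eight vertices and stops at $\xi_2=64$, $\bar x=4$, $w_1=1$.

## ACKNOWLEDGMENT

Measuring progress by the variables that never return, as in (5) and (6), is the idea of Ye [7] and of Kitahara and Mizuno [6]. The quantity $Q_t$ was suggested by the product of height and slope in Radzik's analysis of Newton's method [10]. The description of a pseudolinear function by a family of hyperplanes, used in Lemma 2, is classical [2]. The treatment of degenerate pivots comes from reference 12, and the cube from reference 13.
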